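# On Adversarial Convex Bodies for Minkowski Classes of Polytopes: Structure and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversarial convex body for a class of configuration-constrained polytopes is a compact convex set that the class approximates worst, relative to its diameter. Houska, Müller and Villanueva asked whether such a body can be chosen polyhedral, how complex it must be, and how the worst-case error $\gamma$ can be computed. We show that a class whose configuration cone has dimension $r$ has an adversarial polytope with at most $r+1$ vertices. In every fixed dimension $d\ge3$, we then prove three lower bounds. First, a number of vertices proportional to $r$ can be necessary. Second, polytopes with $m$ vertices determine $\gamma$ up to an additive error of order $m^{-2/(d-1)}$, and in general no better. Third, approximating $\gamma$ within a small power of the number of facets is NP-hard. An additive error $\delta$ is achievable in time $2^{O(\delta^{-(d-1)/2}\log(1/\delta))}$ times a polynomial, and the exponent $(d-1)/2$ is optimal under the Exponential Time Hypothesis. The templates behind the lower bounds are non-simple polytopes.

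**Keywords:** Convex Geometry, Minkowski Classes, Polytopic Control, Computational Complexity

## 1 Introduction

Optimization over convex sets is often discretized by restricting the unknown set to a family of polytopes. Configuration-constrained polytopes [2] form such a family. They are obtained by moving the facets of a template while preserving its incidences, so that facets and vertices depend linearly on the same parameters. Houska, Müller and Villanueva [1] proved that suitable templates approximate all compact convex sets to any prescribed relative accuracy.

The user of a particular template needs to know its worst-case error $\gamma$. In [1, Sect. 4.5], a set attaining this error is called an adversarial convex body. The authors leave open whether it can be chosen polyhedral and whether its dimension or combinatorial complexity can be bounded in terms of the template. They also ask for certified methods to compute $\gamma$.

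For example, one could test a template on segments, on simplices, or on all polytopes with a hundred vertices. Since the class is closed under Minkowski addition, success on these sets carries over to their sums. In the plane, this determines $\gamma$ up to the factor $\pi/2$. This paper shows that, from dimension three on, closure under sums does not improve the worst-case order of such tests. Moreover, under a standard complexity hypothesis, no algorithm has a better exponent than exhaustive testing.

### 1.1 Background and Related Work

Every compact convex set of unit diameter contains a polytope with at most $m$ vertices within Hausdorff distance $O(m^{-2/(d-1)})$ [3]. Rieger [4, 5] gives a priori error bounds for polytopes with prescribed facet or vertex normals. Choné and Le Meur [6] showed that convex piecewise linear functions on a wide range of fixed meshes are not dense, which is the functional counterpart of a poor template. These results do not address the evaluation of a given template.

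Shephard described the Minkowski summands of a polytope by edge lengths [7]. He also showed that an indecomposable polytope is a limit of Minkowski sums from a closed family only in the trivial way [8]. Bakaev, Brunck and Yehudayoff [9] proved quantitative versions for simplices. Corollary 1 below gives a version with the optimal dependence on the number of vertices. Our templates use generic Minkowski sums and stacking, whose effect on deformation cones was studied by Padrol and Poullot [10, Sects. 4.3 and 5.2]. Lemmas 1 and 2 are of that kind, and we include short proofs.

Our use of Helly's theorem is standard in Chebyshev approximation [11]. Lemma 4 is a discrete relative of rigidity estimates for nearly umbilical surfaces [12]. Polyhedral containment is known to be hard when the dimension is part of the input [13], whereas our dimension is fixed. Our reduction starts from the PCP theorem [14, 15].

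### 1.2 Contributions and Scope

Theorem 1 shows that adversarial bodies can always be chosen polyhedral. For $d\ge3$, it determines their worst-case number of vertices, up to a factor depending on $d$, in terms of the dimension of the configuration cone. Theorem 2 gives the corresponding optimal order for nearly adversarial bodies, and shows that adversarial bodies may have to be full-dimensional. Theorem 3 gives an algorithm for $\gamma$, together with lower bounds that apply already in $\mathbb R^3$.

All lower bounds concern arbitrary configuration classes, as does the question in [1]. We do not prove them for simple templates or for the outputs of the averaging algorithm in [1]. The question in [1] about the exposed directions of adversarial bodies is not treated.

### 1.3 Notation

We write $\mathfrak C^d$ for the nonempty compact convex subsets of $\mathbb R^d$, $B$ for the unit ball, $h_Y$ for the support function, and $d_{\mathrm H}(X,Y)=\max_{\|u\|=1}|h_X(u)-h_Y(u)|$ for the Hausdorff distance. A map on convex sets is *Minkowski-linear* if it is additive and positively homogeneous. The symbol $\operatorname{avg}$ denotes an arithmetic mean. Throughout, $d\ge2$ is fixed. The constants $C,c>0$ depend only on $d$ and may change from line to line. Standard facts on convex sets can be found in [19].

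## 2 Polytopes

### 2.1 Configuration-Constrained Polytopes

Let $\mathbb P(A,b)=\{x\mid Ax\le b\}$ be a polytope, with $A\in\mathbb R^{n\times d}$ and every inequality tight somewhere. Its configuration cone $\mathbb K(A,b)$ consists of all $b'$ such that inequalities that are simultaneously tight in $\mathbb P(A,b)$ are also simultaneously tight in $\mathbb P(A,b')$. The associated class is
$$\mathfrak P(A,b)=\{\mathbb P(A,b')\mid b'\in\mathbb K(A,b)\}.$$

We use the following facts from [1, Sect. 2]. The cone $\mathbb K(A,b)$ is polyhedral, and $b'\mapsto\mathbb P(A,b')$ is injective and Minkowski-linear on it. The class is closed, is invariant under translations, and contains all singletons.

For a polytope $P$, let $\mathfrak D(P)$ be the family of its *deformations*, that is, of the sets whose support function is linear on every normal cone of $P$. If $P=\mathbb P(A,b)$ is full-dimensional and minimally represented, then $\mathfrak P(A,b)=\mathfrak D(P)$. A *template* is such a representation with $b=\mathbf 1$.

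### 2.2 Edge Factors

A deformation $Q$ of $P$ has a vertex $q_v$ for each vertex $v$ of $P$. Along each edge $vw$,
$$q_v-q_w=t_{vw}(v-w),\qquad t_{vw}\ge0.$$
We call $t(Q)=(t_{vw})$ the vector of *edge factors*. By Shephard's theorem [7], [10, Sect. 2.1], every assignment $v\mapsto q_v$ of this form defines a deformation. Moreover, $t$ identifies $\mathfrak D(P)$, modulo translations, with the cone of nonnegative vectors for which the scaled edges close up around each 2-face.

Polytopes $G_1,\dots,G_l$ are in *general position* if any set of at most $d$ of their edge vectors is linearly independent, provided that the vectors taken from each single $G_j$ are linearly independent.

**Lemma 1.** *Let $d\ge3$, let $G_1,\dots,G_l$ be in general position, and let $P=\sum_jG_j$. Every edge of $P$ is a translate of an edge of exactly one summand. The deformations of $P$ are the sums of deformations of the $G_j$, and corresponding edges have equal factors.*

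*Proof.* Each face of $P$ is the sum of the faces of the $G_j$ exposed by a common direction. By general position, an edge has just one nontrivial summand. A 2-face is either a translate of a 2-face of one summand, or a parallelogram spanned by edges of two summands.

Let $Q\in\mathfrak D(P)$, and let $f$ be an edge of $G_j$. The normal cones of the edges of $P$ that correspond to $f$ subdivide the normal cone of $f$. Two adjacent cones belong to opposite sides of a parallelogram, which have equal factors. Thus $Q$ assigns a single factor to $f$.

No edge of another summand is parallel to a 2-face $F$ of $G_j$. A generic normal of $F$ therefore exposes a translate of $F$ in $P$, and the factors close up around $F$. They define $Q_j\in\mathfrak D(G_j)$, and $\sum_jQ_j$ is a translate of $Q$. The converse is immediate. ∎

**Lemma 2.** *Let $F_1,\dots,F_l$ be distinct facets of a $d$-polytope $P$, where $d\ge3$. Place $a_i$ beyond $F_i$, within distance $\epsilon$ of the centroid of its vertices, and put $P'=\operatorname{conv}(P\cup\{a_1,\dots,a_l\})$. For sufficiently small $\epsilon$, the deformations $Q'$ of $P'$ correspond bijectively and linearly to those deformations $Q$ of $P$ whose factors are constant on each $F_i$. Moreover,*
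$$Q\subseteq Q'\subseteq Q+\epsilon\|t(Q)\|_\infty B.$$

*Proof.* For small $\epsilon$, each $a_i$ is beneath all other facets, and each segment $[a_i,a_j]$, $i\ne j$, meets the interior of $P$. The graph of $P'$ is then that of $P$, together with the edges from each $a_i$ to the vertices of $F_i$.

The three edges of a triangle have equal factors. Hence all edges of the pyramid over $F_i$ have a common factor $t_i$. Conversely, if the factor is constant on $F_i$, the deformation extends uniquely to $a_i$. The new vertex lies within $\epsilon t_i$ of $Q$. ∎

**Example 1.** The deformations of a cube in $\mathbb R^3$ are the axis-parallel boxes. After a flat pyramid is stacked on its top facet, only boxes with a square base remain, each carrying a flat roof. An arbitrarily small change of the template has thus imposed a linear equation on the class.

## 3 Adversarial Convex Bodies

For a family $\mathfrak X\subseteq\mathfrak C^d$ and a set $Y$ of positive diameter, define
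$$\operatorname{err}(Y,\mathfrak X)=\inf_{X\in\mathfrak X}\frac{d_{\mathrm H}(Y,X)}{\operatorname{diam}Y}.$$
For a given class $\mathfrak P(A,b)$, let $\gamma$ be the supremum of $\operatorname{err}(Y,\mathfrak P(A,b))$ over all $Y$. It is attained [1, Sect. 4.5], and the maximizers are the *adversarial convex bodies*. Let $\gamma_m$ be the same supremum over polytopes with at most $m$ vertices, where $m\ge2$. Our main results are as follows.

**Theorem 1.**

*(a) Every class $\mathfrak P(A,b)$ has an adversarial polytope with at most $\dim\mathbb K(A,b)+1\le n+1$ vertices.*

*(b) If $d\ge3$, then for every $m\ge2$ there is a template with $\dim\mathbb K(A,\mathbf 1)\le Cm$ all of whose adversarial bodies have more than $m$ extreme points.*

**Theorem 2.**

*(a) Every class satisfies $\gamma\le\gamma_m+Cm^{-2/(d-1)}$.*

*(b) Let $d\ge3$, $m\ge2$ and $0<\delta<1$. There is a template with at most $(m/\delta)^C$ facets that has error at most $\delta$ on every polytope with at most $m$ vertices and on every set with empty interior, while*
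$$\gamma\ge c\,m^{-2/(d-1)}.$$

**Theorem 3.** *Consider the computation of $\gamma$ for a rational template with $n$ facets and encoding length $\langle A\rangle$.*

*(a) An additive error $\delta\le1/2$ is achievable in time $2^{O(\delta^{-(d-1)/2}\log(1/\delta))}\langle A\rangle^{O(1)}$.*

*(b) If $d\ge3$, it is NP-hard to approximate $\gamma$ within the factor $n^c$.*

*(c) If $d\ge3$ and the Exponential Time Hypothesis holds, an additive error $\delta$ is not achievable in time $2^{O(\delta^{-\alpha})}\langle A\rangle^{O(1)}$ for any $\alpha<(d-1)/2$.*

In fixed dimension, the vertices of the template and the inequalities of its configuration cone are computable in polynomial time. Supplying them with the input therefore changes nothing.

**Remark 1.** Theorem 2(b) fails in the plane. Every polygon $Y$ is a Minkowski sum of triangles and segments. Their diameters sum to at most half the perimeter of $Y$, which is at most $\frac\pi2\operatorname{diam}Y$. Hence $\gamma\le\frac\pi2\gamma_3$ for $d=2$.

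### 3.1 Outline of the Main Technical Idea

Section 4 extends Example 1. Up to an arbitrarily small error, a template can impose an arbitrary linear program on its class.

The remaining difficulty is to find linear constraints that hold for all simple convex sets, or for all convex sets, but fail substantially on a prescribed polytope. Section 5 constructs polytopes that store order $N^{d-1}$ bits in features of depth $N^{-2}$, together with a nonnegative linear penalty that vanishes on them. Every convex set either pays this penalty or has nearly the same local scale at almost all features. In the second case it needs many vertices, and its features describe a fractional truth assignment.

### 3.2 Proofs of the Upper Bounds

*Proof of Theorem 1(a).* We may assume $\gamma>0$. Let $Y$ be adversarial with unit diameter, let $r=\dim\mathbb K(A,b)$, and let $0<t<\gamma$. The closed convex sets
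$$\{b'\in\mathbb K(A,b)\mid |h_Y(u)-h_{\mathbb P(A,b')}(u)|\le t\},\qquad\|u\|=1,$$
have empty intersection. Those with $u=\pm e_1,\dots,\pm e_d$ have a compact intersection. By compactness and Helly's theorem, some $r+1$ of the sets already have empty intersection.

Let $Y_t\subseteq Y$ be the convex hull of one support point for each of these directions. It has the same support values as $Y$ in these directions, so its distance from the class is at least $t$. A limit of the $Y_t$ as $t\uparrow\gamma$ has at most $r+1$ vertices, diameter at most one, and distance at least $\gamma$ from the class. ∎

*Proof of Theorem 2(a).* Approximate $Y$ by the inscribed polytope from [3] and use the triangle inequality. ∎

*Proof of Theorem 3(a).* By [3] and rounding, every $Y$ with $0\in Y$ and unit diameter is within $C\delta$ of the convex hull of $O(\delta^{-(d-1)/2})$ points from a rational grid of mesh comparable to $\delta$. Enumerate all such hulls in $CB$ with diameter at most $1+C\delta$.

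For each hull, minimize over $b'\in\mathbb K(A,\mathbf 1)$ the largest difference of support values on a rational $\delta$-net of directions. This linear program gives the distance from the class up to $C\delta$. The largest value found is $\gamma+O(\delta)$, and rescaling $\delta$ proves the claim. ∎

## 4 Linear Constraints on Minkowski Classes

From now on, $d\ge3$.

### 4.1 Realization by a Template

Let $P_0$ be a $d$-polytope with $p$ edges, and let $M\in\mathbb R^{s\times p}$ and $M'\in\mathbb R^{s\times q}$. Define
$$\mathbb L=\{(t(Q),y)\mid Q\in\mathfrak D(P_0),\ y\ge0,\ Mt(Q)+M'y=0\}.$$
Let $\mathfrak X$ consist of the $Q\in\mathfrak D(P_0)$ for which some $(t(Q),y)$ lies in $\mathbb L$.

**Proposition 1.** *Suppose that $\mathbb L$ contains a strictly positive vector and contains no vector $(0,y)$ with $y\ne0$. For every $\delta>0$, there is a template with at most $(p+q+s)^C$ facets such that $\dim\mathbb K(A,\mathbf 1)=d+\dim\mathbb L$ and*
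$$|\operatorname{err}(Y,\mathfrak P(A,\mathbf 1))-\operatorname{err}(Y,\mathfrak X)|\le\delta\qquad\text{for all }Y.$$
*For rational data, a rational template can be computed in polynomial time.*

*Proof.* A deformation with strictly positive factors has the same normal fan as $P_0$. After replacing $P_0$ by such a deformation and rescaling the variables $\tau=(t,y)$, we may assume that $\mathbf 1\in\mathbb L$. Every nonzero equation then reads
$$\sum_{i\in S_+}\alpha_i\tau_i=\sum_{i\in S_-}\alpha_i\tau_i,\qquad\alpha_i>0,\qquad\sum_{S_+}\alpha_i=\sum_{S_-}\alpha_i.\tag{1}$$

*Step 1: polygons.* For each equation, draw two chains from the origin of the plane, with edge vectors $\alpha_i(1,\sigma_i)$. The upper chain uses $S_+$ and strictly decreasing positive slopes. The lower chain uses $S_-$ and strictly increasing negative slopes. A vertical edge closes them to a convex polygon.

The horizontal closing condition is (1). The vertical one makes the factor of the last edge a weighted mean of the others. The deformations of the polygon thus correspond to the nonnegative solutions of (1).

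Take these polygons and one segment for each $y_j$. Embed them in $\mathbb R^d$ by generic linear maps, so that together with $P_0$ they are in general position. Each variable now has a *home edge*, in $P_0$ or in its segment, and a *copy* in each polygon whose equation contains it.

*Step 2: links.* Let $f$ be a home edge and $f'$ one of its copies. They are not parallel. Choose $u$ and $u'$ in the relative interiors of their normal cones, taken in their own summands, with $u\not\perp f'$ and $u'\not\perp f$.

Let $W$ be a $(d-2)$-simplex spanning $\{u,u'\}^\perp$. Then $f+W$ and $f'+W$ have dimension $d-1$, and their normals $u,u'$ expose $f,f'$ in the respective summands. This property persists under small perturbations of $W$, with $u,u'$ perturbed accordingly. We can therefore add one such simplex for each pair $(f,f')$ while keeping all summands in general position.

Scale all summands except $P_0$ by $\epsilon>0$, and let $P$ be the total sum. No further summand has an edge orthogonal to $u$, since that edge, $f$, and $d-2$ independent edges of $W$ would be linearly dependent. Thus $u$ exposes a facet of $P$ whose only nontrivial summands are $f$ and $W$. The same holds for $u'$, $f'$ and $W$.

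Stack pyramids of height at most $\epsilon$ on all these facets, as in Lemma 2, and call the result $P'$. By Lemmas 1 and 2, a deformation of $P'$ is a choice of deformations of the summands in which every copy, its linking simplex, and its home edge have the same factor. Modulo translations, $\mathfrak D(P')$ is therefore linearly isomorphic to $\mathbb L$.

*Step 3: error.* Let $Q'\in\mathfrak D(P')$ correspond to $\tau=(t(Q),y)$. All factors of $Q'$ are at most $\|\tau\|_\infty$. Since $\mathbb L$ contains no nonzero $(0,y)$, we have $\|\tau\|_\infty\le H\operatorname{diam}Q$ for a constant $H$ depending on the data. For sufficiently small $\epsilon$, and after a translation,
$$Q\subseteq Q'\subseteq Q+\tfrac\delta3\operatorname{diam}(Q)B.$$
Both families contain all singletons. When approximating a set of unit diameter, it therefore suffices to use members of diameter at most $3$. This proves the error bound. Translate $P'$ and scale its inequalities to obtain $\mathbb P(A,\mathbf 1)$.

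*Step 4: size.* If the summands have $E$ edges in total, then $P$ has at most $2\binom E{d-1}$ facets. Each pyramid adds $d$ facets, and $E$ is polynomial in $p+q+s$.

For rational data, linear programming gives a strictly positive vector, and Cramer's rule bounds the encoding length of $H$. Each generic choice must avoid polynomially many hypersurfaces of degree at most $d$ in at most $d^2$ variables. A grid of polynomial size therefore contains a valid choice. The admissible set for a linking simplex depends only on the summands of Step 1 and contains a box of polynomial encoding length, in which this grid can be placed.

Minkowski sums are computable in polynomial time in fixed dimension [17]. Finally, $\epsilon$ and the heights need only satisfy finitely many explicit bounds of polynomial encoding length. ∎

Every translation-invariant linear combination of support values is, on $\mathfrak D(P_0)$, a linear function of $t(Q)$. To compute it, express each $q_v-q_{v_0}$ as a sum along an edge path. Inequalities are handled by slack variables.

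### 4.2 Proof of Theorem 1(b)

Put $\theta=10^{-3}/m$ and $u_j=\cos(j\theta)e_1+\sin(j\theta)e_2$ for $|j|\le m$. Then $\operatorname{avg}_ju_j=\rho e_1$ with $0<\rho\le1$. Set $\kappa=(99-\rho)/2\ge49$ and
$$\mu(Q)=\operatorname{avg}_jh_Q(u_j)+\rho\,h_Q(-e_1)-\kappa\bigl(h_Q(e_d)+h_Q(-e_d)\bigr).$$
This functional is Minkowski-linear, translation-invariant, and $100$-Lipschitz. The set $\operatorname{conv}\{0,u_{-m},\dots,u_m\}$ has unit diameter and $\mu=1$. Its distance from $\{\mu\le0\}$ is therefore at least $0.01$.

Let $\zeta=1-\cos(\theta/2)$, and choose $\gamma'\in[0.0099,0.01)$ such that
$$100\gamma'\ge1-\frac{(1-\gamma')\zeta}{2m+1}.\tag{2}$$
We construct $O(m)$ polytopes with $\mu\le0$ whose nonnegative combinations approximate, up to translation and within $\gamma'$, every polytope of unit diameter with at most $m$ vertices.

Fix a finite $10^{-4}$-net $\mathcal N$ of polytopes for the convex subsets of $2B$, and a finite grid $\mathcal Z$ such that each point of $B$ is a convex combination of grid points within distance $10^{-3}$. Neither depends on $m$. Define
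$$H_i=\{x\mid x_1\ge\gamma',\ \langle x,u_j\rangle\le1-\gamma'\text{ for all }j,\ \langle x,u_i\rangle\le(1-\gamma')(1-\zeta)\}.$$
The *generators* are the unit cube, which has $\mu<0$, and those of the polytopes
$$Y'+0.0095[-e_d,e_d],\qquad\operatorname{conv}\bigl((Y'\cap H_i)\cup(z+\gamma'[-e_d,e_d])\bigr)\tag{3}$$
that have $\mu\le0$. Here $Y'\in\mathcal N$, $z\in\mathcal Z$ and $|i|\le m$.

Let $Y$ have unit diameter and at most $m$ vertices. Translate it so that $0\in Y$ minimizes $x_1$; then $Y\subseteq B$. Let $a\in Y$ maximize $x_1$.

*Case $a_1\le0.9$.* Choose $Y'$ within $10^{-4}$ of $Y$. The first polytope in (3) is within $\gamma'$ of $Y$, and it satisfies $\mu\le0.91-49\cdot0.019<0$.

*Case $a_1>0.9$.* The $2m+1$ open caps of angular radius $\theta/2$ around the $u_j$ are disjoint. One of them contains no direction of a vertex of $Y$, so $h_Y(u_i)\le1-\zeta$ for some $i$. Choose $Y'$ with $Y+0.007B\subseteq Y'\subseteq Y+0.008B$. We claim that
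$$Y\subseteq(Y'\cap H_i)+\gamma'B.\tag{4}$$
If $y\in Y$ has $y_1\ge0.1$, then $(1-\gamma')y\in Y\cap H_i$. If $y_1<0.1$, then $y+\gamma'e_1\in H_i$. This point is within $0.007$ of $y+\gamma'(a-y)\in Y$, because $\|e_1-(a-y)\|^2\le2-1.6$. This proves (4).

Write $a/2=\sum_l\vartheta_lz_l$ as a convex combination of grid points within $10^{-3}$ of $a/2$. Let $Q_l$ be the second polytope in (3) with $z=z_l$. It lies in $H_i$ and has width at least $2\gamma'$ in direction $e_d$. By (2),
$$\mu(Q_l)\le(1-\gamma')\Bigl(1-\frac\zeta{2m+1}\Bigr)-\rho\gamma'-2\kappa\gamma'\le0.$$
Moreover, $Q_l-(z_l-a/2)\subseteq Y+\gamma'B$. These translations cancel in $Q=\sum_l\vartheta_lQ_l$, so $Q\subseteq Y+\gamma'B$. Since $Q\supseteq Y'\cap H_i$, (4) gives $d_{\mathrm H}(Y,Q)\le\gamma'$.

Finally, let $P_0$ be the sum of all generators $G_j$. Apply Proposition 1 to the equations $t=\sum_jy_jt(G_j)$ with $\delta<(0.01-\gamma')/2$. Its hypotheses hold because $\mathbf 1$ is a solution and no generator is a singleton. The template has $\dim\mathbb K(A,\mathbf 1)\le Cm$ and
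$$\gamma_m\le\gamma'+\delta<0.01-\delta\le\gamma.\qquad∎$$

## 5 Rigid Test Polytopes

Put $k=d-1\ge2$. We first work with convex functions on $\mathbb R^k$.

### 5.1 Local Rigidity

Let $\varphi$ be the piecewise linear interpolant of $s^2/2$ at the integers, and put $\Phi(x)=\sum_i\varphi(x_i)$. For each *node* $z\in\mathbb Z^k$,
$$\Phi(x)=\tfrac12\|x-z\|_1+\text{an affine function}\qquad\text{on }z+[-1,1]^k.\tag{5}$$
Tile $\mathbb R^k$ by three kinds of convex polytopes:

- the *cores* $\{\|x-z\|_1\le1/8\}$;
- the *shell cells*, which are the intersections of $\{1/8\le\|x-z\|_1\le1/4\}$ with the orthants at $z$;
- the *outer cells*, which are the unit lattice cubes with the corners $\{\|x-z\|_1<1/4\}$ removed.

For a convex function $g$ and a cell $\sigma$, let $\pi_\sigma\ge0$ be the mean of $g$ over the vertices of $\sigma$, minus its value at their centroid. Let $\pi_z$ be the sum of $\pi_\sigma$ over the cells that meet the interior of the window $W_z=z+[-2,2]^k$. With $s_z(t)=g(z+te_1)+g(z-te_1)$, define
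$$\beta_z=8\bigl(s_z(\tfrac28)-s_z(\tfrac18)\bigr),\qquad\lambda_z=8\bigl(s_z(\tfrac38)-s_z(\tfrac28)\bigr).$$
The *penalty* $\pi_z$, the *bit* $\beta_z$ and the *scale* $\lambda_z$ are linear in $g$ and vanish on affine functions. Since $s_z$ is even and convex,
$$0\le\beta_z\le\lambda_z.\tag{6}$$

For $\xi:\mathbb Z^k\to\{0,1\}$, let $r_z=1/8$ if $\xi_z=1$ and $r_z=1/4$ otherwise. Put
$$G_\xi(x)=\Phi(x)+\tfrac12\sum_z(r_z-\|x-z\|_1)_+.$$
By (5), this function is convex and affine on every cell. It satisfies
$$\pi_z=0,\qquad\lambda_z=1,\qquad\beta_z=\xi_z.\tag{7}$$

**Lemma 3.** *For every convex $g$ and every node $z$, there is an affine function $\ell$ for which $\varrho=g-\ell-\lambda_z\Phi$ satisfies (a) and (b). Moreover, (c) and (d) hold.*

*(a) $|\varrho|\le C\pi_z$ on the outer cells in $W_z$.*

*(b) $\varrho\ge-C\pi_z$ on $W_z$, and $\varrho\le\lambda_z/8+C\pi_z$ on $z+[-1,1]^k$.*

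*(c) The subgradient image $\partial g\bigl(z+(-\frac12,\frac12)^k\bigr)$ has volume at least $(\lambda_z-C\pi_z)_+^k$.*

*(d) There is a constant $c_0>0$ such that, if $\pi_z<c_0\lambda_z$, then $g$ is not affine on any segment from $z$ to the boundary of $W_z$.*

*Proof.* Let $\ell_\sigma$ support $g$ at the centroid of the vertices of $\sigma$. Then $g\ge\ell_\sigma$ everywhere, and $g\le\ell_\sigma+C\pi_\sigma$ on $\sigma$. The functions $\ell_\sigma$ of the cells entering $\pi_z$ thus disagree by at most $C\pi_z$ on common points.

Exact agreement is a finite linear system, the same for every $z$. Hence, changing each $\ell_\sigma$ by at most $C\pi_z$ on $W_z$ produces a continuous function $f$ that is affine on each of these cells.

Consider a node $z'$ with $\|z'-z\|_\infty\le1$, and subtract the affine piece of $f$ on its core. On each surrounding shell cell, $f$ is then a multiple of $\|x-z'\|_1-1/8$. Since $k\ge2$, continuity between adjacent shell cells forces these multiples to agree. Thus $f$ is constant on $\{\|x-z'\|_1=1/4\}$.

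The same argument applies to the surrounding outer cells. By (5), $f$ equals an affine function plus a multiple of $\Phi$ on them. Neighbouring nodes share two outer cells across which $\Phi$ has a kink, so they have the same multiple and the same affine function. Therefore $f=\ell+\lambda\Phi$ on all outer cells in $W_z$. The four points defining $\lambda_z$ lie in outer cells, so $|\lambda-\lambda_z|\le C\pi_z$. Adjusting $\ell$ gives (a).

On the unit cube containing an outer cell $\sigma$, the function $\ell+\lambda_z\Phi$ is affine and within $C\pi_z$ of $\ell_\sigma\le g$. This gives the lower bound in (b). For the upper bound, apply (a) at the vertices of the cross-polytopes $\{\|x-z'\|_1\le1/4\}$, and use (5) and convexity.

For (c), take $z=0$ and subtract an affine function, so that $|g-\frac{\lambda_z}2\|x\|_1|\le\epsilon:=C\pi_z$ on the outer cells at $0$. Suppose that $\omega:=\lambda_z/2-\|p\|_\infty>8\epsilon$. The function $g-\langle p,\cdot\rangle$ is at most $\omega/4+\epsilon$ at one of the points $\pm e_i/4$. It is at least $\omega/2-\epsilon$ on the boundary of $[-\frac12,\frac12]^k$. It thus has an interior minimum, and $p$ belongs to the subgradient image.

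For (d), let $\|v\|_\infty=2$. Then $\frac12\Phi(z)+\frac12\Phi(z+v)-\Phi(z+v/2)\ge\frac12$. By (b), the same expression for $g$ is at least $3\lambda_z/8-C\pi_z$. ∎

### 5.2 Global Rigidity

For an integer $N\ge2$, let $I$ and $J$ be the sets of nodes with $\|z\|_\infty\le N$ and $\|z\|_\infty\le2kN$, respectively. Then $|J|\le C|I|$. Define
$$\bar\lambda=\operatorname{avg}_I\lambda_z,\qquad\Lambda=\operatorname{avg}_J\lambda_z,\qquad\Pi=\operatorname{avg}_J\pi_z.$$
Summing local comparisons along paths would bound the variation of $\lambda_z$ with a loss of a factor $N$. The next lemma avoids this loss, and it is the reason that our exponents are optimal.

**Lemma 4.** *For every $\eta>0$, there are $C_\eta$ and $N_\eta$ such that every convex $g$ satisfies*
$$\operatorname{avg}_I|\lambda_z-\bar\lambda|\le\eta\Lambda+C_\eta\Pi\qquad\text{for all }N\ge N_\eta.$$

*Proof.* Otherwise, there are $N=N_j\to\infty$ and convex functions $g_j$ that violate the inequality with $C_\eta=j$. Its left side is at most $C\Lambda$. We may therefore normalize so that
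$$\Lambda=1,\qquad\Pi\to0,\qquad\operatorname{avg}_I|\lambda_z-\bar\lambda|>\eta.\tag{8}$$
Put $f_j(x)=N^{-2}g_j(Nx)$, and subtract affine functions so that $f_j\ge f_j(0)=0$. Let $U$ be the open ball of radius $2k$ around the origin.

*Compactness.* By Lemma 3(b), $g_j$ is within $C(\lambda_z+\pi_z)$ of an affine function on $z+[-1,1]^k$. Testing against a cutoff function shows that the nonnegative measure $\Delta g_j$ has mass at most $C(\lambda_z+\pi_z)$ on $z+[-\frac12,\frac12]^k$. Summing over $J$ gives $\Delta f_j(U)\le C$.

By convexity, the mean of $f_j$ on $\partial U$ is at most $2k$ times the mean of its radial derivative, which is a constant multiple of $\Delta f_j(U)$. Being nonnegative and subharmonic, the $f_j$ are therefore locally bounded in $U$. Along a subsequence, $f_j\to f$ locally uniformly in $U$, and the measures $N^{-k}\sum_J\lambda_z\delta_{z/N}$ converge weakly to a measure $\nu$.

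*The limit.* Let $D_i$ be the forward difference with step $e_i$. At the centres of the unit cubes, $\Phi(x)=\|x\|^2/2+k/8$. Lemma 3(a) gives
$$D_iD_l\,g_j(z-\tfrac12\mathbf 1)=\delta_{il}\lambda_z+O(\pi_z).$$
Summation by parts against a test function yields $\partial_i\partial_lf=\delta_{il}\,\nu$ in $U$. For each $l$, choose $i\ne l$. Then $\partial_l\nu=\partial_i(\partial_i\partial_lf)=0$. Thus $\nu=a\,dx$ for a constant $a\ge0$, and $f$ is $\frac a2\|x\|^2$ plus an affine function. In particular, $\bar\lambda\to a$.

*Comparison of volumes.* Put $b_z=(\lambda_z-C\pi_z)_+$, with the constant from Lemma 3(c). By (8), $\operatorname{avg}_I|b_z-\lambda_z|\to0$, so $\operatorname{avg}_Ib_z\to a$.

The subgradient images of disjoint sets overlap only in a null set. Hence
$$N^{-k}\sum_Ib_z^k\le\operatorname{vol}\partial f_j\Bigl(\bigl[-1-\tfrac1{2N},1+\tfrac1{2N}\bigr]^k\Bigr).$$
Since $f$ is smooth, the subgradients of $f_j$ converge to $\nabla f$ uniformly on compact subsets of $U$. The upper limit of the right side is therefore at most $(2a)^k$.

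It follows that $\limsup\operatorname{avg}_Ib_z^k\le a^k$. As $k\ge2$, also $\limsup\operatorname{avg}_Ib_z^2\le a^2$. The variance of $b_z$ over $I$ thus tends to zero, which contradicts (8). ∎

### 5.3 From Functions to Convex Bodies

For $Q\in\mathfrak C^d$, apply the preceding definitions to
$$g_Q(x)=N\,h_Q(x,N).$$
For $z\in J$, the quantities $\pi_z,\beta_z,\lambda_z$ involve only values on $[-3kN,3kN]^k$. They are Minkowski-linear, translation-invariant, and $CN^2$-Lipschitz in $Q$.

Let $Y_\xi$ be the convex hull of the points $(a/N,b/N^2)$, where $\langle a,x\rangle+b$ ranges over the affine pieces of $G_\xi$ on this cube. Then $g_{Y_\xi}=G_\xi$ on the cube. Since $\|a\|\le CN$ and $|b|\le CN^2$, we have $Y_\xi\subseteq CB$. This polytope has at most $CN^k$ vertices. For any $CN^2$-Lipschitz functional $\Psi$,
$$\Psi(Y_\xi)\ge c\quad\Longrightarrow\quad\operatorname{err}(Y_\xi,\{\Psi\le0\})\ge c'N^{-2},\tag{9}$$
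where $c'>0$ does not depend on $N$.

**Lemma 5.** *There are constants $C_1$ and $N_1$ such that, for $N\ge N_1$,*
$$\bar\lambda\le\tfrac12\Lambda+C_1\Pi$$
*holds for every polytope with at most $N^k/2$ vertices and for every $Q$ with empty interior. Moreover, the segment $T=[0,e_1]$ satisfies $\Lambda(T)\ge1/(5k)$ and $\Pi(T)\ge c_0\Lambda(T)$.*

*Proof.* Call a node *good* if $\pi_z<c_0\lambda_z$. If $Q$ is a polytope, assign to each good $z\in I$ a vertex that maximizes $\langle(z,N),\cdot\rangle$. If two nodes receive the same vertex, then $g_Q$ is affine between them. By Lemma 3(d), their $\ell_\infty$-distance is at most one. Each vertex thus receives at most $2^k$ nodes, and at most $|I|/2$ nodes of $I$ are good.

If $Q$ has empty interior, translate it into a hyperplane $w^\perp$. If $w_d=0$, then $g_Q$ is constant along a fixed direction. Otherwise, scale $w$ to the form $(y,N)$; then $g_Q(y+v)=Nh_Q(v,0)$ is positively homogeneous in $v$. In both cases, $g_Q$ is affine on some ray from any given node. Hence no node is good.

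Splitting the mean over $I$ into good and other nodes gives
$$\bar\lambda\le\tfrac12\bar\lambda+\operatorname{avg}_I|\lambda_z-\bar\lambda|+c_0^{-1}\operatorname{avg}_I\pi_z.$$
Lemma 4 with $\eta=1/4$ proves the inequality. For $T$, we have $\lambda_z=N$ when $z_1=0$ and $\lambda_z=0$ otherwise. Thus $\Lambda(T)=N/(4kN+1)$, and no node is good. ∎

The inequality in Lemma 5 is preserved by Minkowski sums. Taking $N$ of order $m^{1/k}$ and using (7) and (9), we obtain a statement that does not involve templates.

**Corollary 1.** *For $d\ge3$ and $m\ge2$, there is a polytope of unit diameter with at most $Cm$ vertices whose distance from every finite Minkowski sum of lower-dimensional convex sets and polytopes with at most $m$ vertices is at least $c\,m^{-2/(d-1)}$.*

By [3], a single polytope with $m$ vertices already attains this order.

## 6 Lower Bounds for Testing and Computation

For an integer $R\ge1$, let $Z_R$ be the sum of the segments $[0,v]$ over all $v\in\mathbb Z^d$ with $\|v\|_\infty\le2R$. It has at most $(2R)^C$ edges. Every polytope whose edges are parallel to these segments belongs to $\mathfrak D(Z_R)$ [18, Prop. 2.6]. Rounding the points of a set of unit diameter to $R^{-1}\mathbb Z^d$ and taking the convex hull therefore gives
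$$\operatorname{err}(Y,\mathfrak D(Z_R))\le\sqrt d/R\qquad\text{for all }Y.\tag{10}$$

### 6.1 Proof of Theorem 2(b)

Let $N=\max\{N_1,\lceil(2m)^{1/k}\rceil\}$, and define
$$\Psi=\bar\lambda-\tfrac34\Lambda-C_1\Pi,\qquad\mathfrak X=\{Q\in\mathfrak D(Z_R)\mid\Psi(Q)\le0\}.$$
By (7), $\Psi(Y_\xi)=1/4$. Hence (9) gives $\operatorname{err}(Y_\xi,\mathfrak X)\ge c_1N^{-2}$ for a constant $c_1>0$.

Let $Y$ have unit diameter, and either at most $m$ vertices or empty interior. Lemma 5 gives $\Psi(Y)\le0$ and $\Psi(T)\le-1/(20k)$. The approximation $Q$ from (10) satisfies $\Psi(Q)\le CN^2/R$. Adding a multiple of $T$ of order $N^2/R$ produces a member of $\mathfrak X$, so
$$\operatorname{err}(Y,\mathfrak X)\le CN^2/R.$$
Choose $R$ of order $N^2/\delta$ so that this is at most $\delta/2$.

Apply Proposition 1 to the single equation $\Psi+y=0$, with accuracy $\frac12\min\{\delta,c_1N^{-2}\}$. For small $\epsilon>0$, the polytope $T+\epsilon Z_R$ gives a strictly positive solution. Also, $t=0$ implies $y=0$. The resulting template has all the stated properties. ∎

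For $\delta\ll m^{-2/(d-1)}$, both parts of Theorem 2 together show that this template has $\gamma$ of order $m^{-2/(d-1)}$. Every set with error at least $\gamma/2$ is then full-dimensional and has at least $c\gamma^{-(d-1)/2}$ extreme points. By Theorem 2(a), $C\gamma^{-(d-1)/2}$ vertices suffice for every class.

### 6.2 Proof of Theorem 3(b) and (c)

We use Dinur's PCP of nearly linear size [14], combined with the bounded-occurrence reduction of [15]. There are constants $\eta_0>0$ and $D$, and a polynomial-time map with the following properties. It sends a 3-CNF formula with $s$ clauses to a formula with $L\le s(\log s)^{O(1)}$ clauses. Each new clause has one to three literals, and each variable occurs at most $D$ times. Satisfiability is preserved. If the input is unsatisfiable, every assignment satisfies at most $(1-\eta_0)L$ clauses.

We may assume that $L$ exceeds any given constant. Choose the least $N$ with $|I|\ge3L$, so that $|I|\le CL$. Place the variables at distinct nodes of $I$. Give the variable at $z$ the value $\beta_z$, and its negation the value $\lambda_z-\beta_z$. Let $F(Q)$ be the mean, over all clauses, of the largest literal value in the clause.

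Suppose that the formula is unsatisfiable, and let $Q\in\mathfrak C^d$ be arbitrary. By (6), $\beta_z=\xi_z\lambda_z$ for some $\xi_z\in[0,1]$. With literal values $\xi_z$ and $1-\xi_z$, the mean of the clause maxima is convex in $\xi$. Its maximum is attained at a truth assignment and is therefore at most $1-\eta_0$. Replacing each $\lambda_z$ by $\bar\lambda$ gives
$$F\le(1-\eta_0)\bar\lambda+\frac DL\sum_I|\lambda_z-\bar\lambda|.$$
By Lemma 4, there is a constant $C_2$, independent of the formula, such that
$$\Psi:=F-(1-\eta_0)\bar\lambda-\tfrac{\eta_0}2\Lambda-C_2\Pi\le0\qquad\text{on all of }\mathfrak C^d.\tag{11}$$
We take $\eta_0$ and $C_2$ rational. For every formula, satisfiable or not, $F(T)\le C\Lambda(T)\le C\Pi(T)$ by Lemma 5. After increasing $C_2$, we may thus assume that $\Psi(T)<0$.

If the formula has a satisfying assignment $\xi$, extend it arbitrarily to all nodes. Then (7) gives
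$$\Psi(Y_\xi)=\eta_0/2.\tag{12}$$

Set $R=N^4$ and $\mathfrak X=\{Q\in\mathfrak D(Z_R)\mid\Psi(Q)\le0\}$. To describe this class linearly, introduce one nonnegative variable per clause that bounds its literal values from above. Replace $F$ by the mean of these variables, and add slacks.

The polytope $T+\epsilon Z_R$ yields a strictly positive solution. If $t=0$, the main inequality forces all clause variables, and hence all slacks, to vanish. Proposition 1 with accuracy $N^{-4}$ therefore constructs, in polynomial time, a rational template with $n\le N^C$ facets. By (9)–(12),
$$\begin{aligned}\text{unsatisfiable}&\quad\Longrightarrow\quad\gamma\le CN^{-4},\\ \text{satisfiable}&\quad\Longrightarrow\quad\gamma\ge cN^{-2}.\end{aligned}\tag{13}$$
The ratio of these bounds is at least a fixed positive power of $n$. This proves (b).

An additive error $\delta=cN^{-2}/4$ also distinguishes the two cases. Since $N^k\le CL$, an algorithm as in (c) would decide satisfiability in time
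$$2^{O(L^{2\alpha/k})}s^{O(1)}=2^{o(s)}.$$
By the sparsification lemma [16], this contradicts the Exponential Time Hypothesis. ∎

**Remark 2.** By (13), accuracy has no short certificates unless $\mathrm{NP}=\mathrm{coNP}$. More precisely, no sound proof system with polynomial-size, polynomially checkable proofs establishes $\gamma\le\epsilon$ for all rational templates with $\gamma\le\epsilon/n^c$. This does not affect templates whose accuracy is guaranteed by their construction, such as those in [1].

## 7 Conclusion

Adversarial convex bodies can always be chosen to be polytopes. In every fixed dimension $d\ge3$, the worst-case number of vertices they need is proportional to the dimension of the configuration cone. Observing a constant fraction of the error $\gamma$ can require order $\gamma^{-(d-1)/2}$ vertices, and this order always suffices. Under the Exponential Time Hypothesis, the same exponent governs the time needed to compute $\gamma$ to a given additive accuracy. In general, the accuracy of a stored template must therefore come from its construction, as it cannot be recovered efficiently by testing.

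Two questions remain open. Our linear lower bound is in the dimension of the configuration cone; in terms of the number of facets, Theorem 2 gives only a positive power. It is also not known to us whether the lower bounds hold for simple templates.
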